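# Regulating Acquihires: The Exact Belief-Free Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm may buy a startup's team only to keep it from a rival. We determine how well a regulator can respond when she knows neither the firms' types nor their beliefs. Each of $n$ firms is a high or a low match with one team. The regulator can commit to random decisions. She knows the gain from each match and an upper bound on each firm's loss from a rival's acquihire, a loss that depends on the rival's match but not its identity. The best probability with which she can guarantee that the team joins a high match, when one exists, is the reciprocal of the expected second-highest of $n$ independent, possibly degenerate, Pareto variables. A posted price with a clearance lottery and off-path penalties comes arbitrarily close in every equilibrium, without any talent hoarding. If each firm can lose $\kappa>1$ times the difference between its two match gains, the guarantee is of order $n^{-(1-1/\kappa)}$, and the optimal lottery does not depend on how likely high matches are. If hoarding is ruled out and the only payment is an individually rational sale price, the worst case is the same for a regulator who knows the firms' common prior.

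## 1 Introduction

Competition authorities increasingly review transactions whose main object is a startup's staff. Such acquihires need not remove a potential competitor, so the theory of killer acquisitions (Cunningham, Ederer, and Ma, 2021) does not cover them. Benkert, Letina, and Liu (2025, henceforth BLL) identify a different harm. A firm that has little use for a team may buy it so that a rival cannot, which they call *talent hoarding*.

BLL compare allowing acquihires with banning them. When high-match deals help consumers and low-match deals hurt them, the ranking depends non-monotonically on the probability $\lambda$ of a high match. They observe that regulators are unlikely to know this probability, and they leave the merits of stricter scrutiny open.

This paper asks what an uninformed regulator can achieve with *any* policy. We keep BLL's two match types and allow for $n$ firms with arbitrary beliefs. Each firm privately knows its match and its *exposure*, the profit it loses when a rival with a given match acquires the team. The regulator can commit to random decisions, and she knows the gains from each match and an upper bound on each exposure. Let $\kappa_i$ be firm $i$'s bound divided by the difference between its high- and low-match gains. Call the firm *exposed* if $\kappa_i>1$.

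We present three main results. The first solves the regulator's problem. Give each exposed firm an independent Pareto variable with minimum one and mean $\kappa_i$, and give every other firm the constant one. The best probability with which the regulator can guarantee that the team joins a high match, when there is one, is

$$\alpha=\frac{1}{\mathbb E[\text{second-highest of these variables}]}.$$

A posted price with a clearance lottery and off-path penalties comes arbitrarily close to $\alpha$. Its equilibrium is unique for all beliefs and involves no hoarding. No policy guarantees more, even with unlimited taxes and subsidies and a free choice of equilibrium. In particular, one exposed firm costs the regulator nothing, while two or more force her to forgo some good deals.

Our second result concerns consumer surplus when all firms have the same ratio $\kappa>1$. The optimal lottery then clears a deal with probability

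$$y_k=\prod_{l=k+1}^{n}\Big(1-\frac{1-1/\kappa}{l}\Big)$$

when $k$ firms apply. Thus a deal is more likely to be approved when more firms want the team. If high-match deals help consumers and low-match deals hurt them, this schedule maximizes worst-case consumer surplus for every $\lambda$ at once. The guarantee $\alpha=y_1$ is of order $n^{-(1-1/\kappa)}$.

These upper bounds allow firms to disagree about the distribution of matches. Our third result dispenses with disagreement. Suppose that hoarding must be avoided and that the only payment is an individually rational sale price. Then there are common priors under which a regulator who knows the entire information structure can exceed $\alpha$ only by an arbitrarily small amount.

For equal ratios, we also find the exact guarantees when deals must be decided one at a time and when there are several teams.

**Related literature.** Our model builds on BLL, whose preemption motive goes back to Gilbert and Newbery (1982). Jehiel, Moldovanu, and Stacchetti (1996, 1999) study revenue-maximizing sales to buyers who impose externalities on each other. Mayo and Sappington (2016) are closest in their objective. They ask when an auction allocates a scarce input well although bids include its foreclosure value, and how to handicap bidders otherwise. Fiat, Karlin, Koutsoupias, and Vidali (2012) design auctions that resist very small amounts of spite. Makihara (2026) studies belief-free allocation with positive externalities and no transfers. In merger policy, Nocke and Whinston (2013) and Guo and Shmaya (2023) design approval rules when firms choose which deal to propose. We know of no earlier exact guarantee, over all mechanisms, against privately known foreclosure motives of arbitrary size.

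Our criterion follows the literature on robust mechanism design (Bergemann and Morris, 2005; Yamashita, 2015; see Hartline, 2026, for a survey), and we borrow several tools. Turning Lagrange multipliers into unfavorable beliefs is the method of Chung and Ely (2007). Pairing a mechanism with a worst-case common prior follows Brooks and Du (2021), and our prior has the flavor of Rubinstein's (1989) e-mail game. Eliminating unwanted equilibria through a separately truthful choice and fines is in the spirit of Abreu and Matsushima (1992). The recursion behind our lottery resembles the weighted potential of Hart and Mas-Colell (1989).

## 2 Model

Firms $i\in N=\{1,\dots,n\}$, $n\ge2$, compete in one market. An entrepreneur earns $\pi_E$ from a startup in an unrelated market, and at most one firm can acquihire her team. Firm $i$ privately knows its match $\theta_i\in\{H,L\}$ and its exposure $(h_i^H,h_i^L)$. Relative to the status quo, its payoff is

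$$
\begin{cases}
v_i^{\theta_i}-t_i & \text{if } i \text{ acquires the team},\\
-h_i^{\theta_j}-t_i & \text{if rival } j \text{ acquires the team},\\
-t_i & \text{if the startup stays independent}.
\end{cases}
$$

The gain $v_i^{\theta}$ is net of the amount $\pi_E$ that compensates the entrepreneur, and $t_i$ is any further payment. In BLL's notation, $v^\theta=\bar\Pi_F^\theta-\Pi_F-\pi_E$ and $h^\theta=\Pi_F-\underline\Pi_F^\theta$.

**Assumption 1.** *For every firm $i$, (i) $v_i^H>0>v_i^L$, and (ii) $0\le h_i^L\le h_i^H\le\bar h_i$.*

The regulator knows the gains and the bounds $\bar h_i>0$, and she considers every exposure satisfying (ii) possible. Define

$$\Delta_i=v_i^H-v_i^L,\qquad \kappa_i=\bar h_i/\Delta_i,\qquad c_i=\max\{0,\,1-1/\kappa_i\}.$$

Let $D=\{i:\kappa_i>1\}$ be the set of exposed firms and $m=|D|$. With symmetric firms, BLL's condition for a low match to outbid a high match under complete information reads $h^H-h^L\ge\Delta$. A firm is exposed when the regulator cannot rule out that this inequality is strict.

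A *belief system* gives each firm a finite set of signals. Each signal specifies the firm's match, its exposure, and a probability distribution over the other firms' signals. A *state* is a profile of signals. The system has a *common prior* if all beliefs are conditionals of one distribution over states.

A *policy* gives each firm a finite set of messages and maps message profiles into lotteries over the acquirer, if any, and the payments. Messages can be plans in a multi-stage procedure, so bans, taxes, auctions, and bargaining protocols are included. The regulator commits to the policy, and no deal takes place outside it. In an *equilibrium*, every signal of every firm plays a possibly mixed best response.

We call an acquihire by a high match a *success*, and an acquihire by a low match *hoarding*. A policy *guarantees* $\gamma$ if the success probability is at least $\gamma$ in every belief system, every equilibrium, and every state with a high match. A regulator who observed matches could guarantee one.

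**Example.** Consider BLL's Cournot duopoly. Let $A$ be the demand intercept minus marginal cost, and let an acquihire reduce marginal cost by $e_H$ or $e_L$, where $A>e_H>e_L\ge0$. If the regulator takes the Cournot loss as her bound, then

$$\kappa=\frac{e_H(2A-e_H)}{4(e_H-e_L)(A+e_H+e_L)}.$$

This is below $1/2$ when $e_L=0$ and grows without bound as $e_L$ approaches $e_H$. $\square$

## 3 Optimal Clearance

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and set $Z_i=U_i^{-c_i}$. When $c_i>0$, write $w_i=1/c_i>1$, so that $\Pr(Z_i>z)=z^{-w_i}$ for $z\ge1$. Thus $\mathbb E Z_i=\kappa_i$ for exposed firms, and $Z_i=1$ for the others.

For $|S|\ge2$, let $R(S)$ be the expectation of the second-highest of $(Z_i)_{i\in S}$. For singletons, let $R(S)=1$. Define

$$\alpha=\frac1{R(N)},\qquad y^*(S)=\alpha R(S)\in[\alpha,1]. \tag{1}$$

**Proposition 1 (Best guarantee).** *Suppose Assumption 1 holds.*

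*(i) For every $\varepsilon>0$, there is a policy that has a unique equilibrium in every belief system. In this equilibrium there is no hoarding, and the success probability is at least $y^*(S)-\varepsilon$ when the set of high matches is $S\neq\emptyset$. Only the acquirer pays, and its payment $t_i$ lies in $(0,v_i^H)$.*

*(ii) There is a belief system such that, in every equilibrium of every policy, some state with exactly one high match has success probability at most $\alpha$.*

*Hence the supremum of the guarantees of all policies is $\alpha$. It equals one if and only if at most one firm is exposed.*

### 3.1 The policy

Firms are invited to apply for the team at a posted price. A *clearance rule* selects applicant $i$ with probability $x_i(S)$ when the set of applicants is $S$. We write $y(S)=\sum_{i\in S}x_i(S)\le1$, with $y(\emptyset)=0$. By applying, firm $i$ lowers its rivals' total chance by the *displacement*

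$$d_i(S)=y(S\setminus i)-\big[y(S)-x_i(S)\big].$$

At the highest price that every high match accepts, a low match loses $\Delta_ix_i(S)$ by applying and saves at most $\bar h_id_i(S)$. The next lemma shows that this comparison is enough to control all equilibria.

**Lemma 1.** *Suppose that $x_i(S)>0$ and $0\le d_i(S)<x_i(S)/\kappa_i$ whenever $i\in S$. Then there is a policy whose unique equilibrium, in every belief system, has exactly the high matches apply and allocates the team by $x$. Only the acquirer pays, and its payment lies in $(0,v_i^H)$.*

*If the rule is also* monotone, *meaning that $x_j(S)\le x_j(S\setminus i)$ for distinct $i,j\in S$, then the posted price alone suffices and the equilibrium is in strictly dominant strategies.*

**Proof.** Choose $\eta\in(0,\min_iv_i^H)$ such that $\bar h_id_i(S)<(\Delta_i-2\eta)x_i(S)$ whenever $i\in S$. Choose $B$ such that $Bx_j(S)>\max_i\bar h_i$ whenever $j\in S$.

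Each firm abstains, applies with an instruction to complete, or applies with an instruction to withdraw. The selection follows $x$ and ignores the instructions. A selected firm $i$ that completes acquires the team and pays $v_i^H-\eta$. If it withdraws, it pays $\Delta_i-2\eta$, the startup stays independent, and every other applicant pays $B$.

First, a firm's instruction matters only if it is selected, which has positive probability. A high match then obtains $\eta>0$ by completing and $-\Delta_i+2\eta<0$ by withdrawing. A low match obtains $-\Delta_i+\eta$ by completing, so it prefers to withdraw. In equilibrium, therefore, high-match applicants complete and low-match applicants withdraw.

Second, consider a low match $i$. Fix the others' types and messages, and let $S$ be the set of applicants including $i$. If all other applicants are high matches, applying changes its payoff by $h_i^Hd_i(S)-(\Delta_i-2\eta)x_i(S)<0$. If some other applicant $j$ is a low match, the change is at most $\bar h_i-Bx_j(S)<0$. So low matches abstain, whatever they believe.

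Third, since only high matches apply, a high match gains $\eta x_i(S)+h_i^Hd_i(S)>0$ by applying. This identifies the unique equilibrium.

For a monotone rule, remove the option to withdraw. An application lowers each rival's chance weakly, so it saves the applicant between $0$ and $\bar h_id_i(S)$, whoever else applies. A high match thus gains at least $\eta x_i(S)>0$, and a low match gains at most $\bar h_id_i(S)-(\Delta_i-\eta)x_i(S)<0$. $\blacksquare$

**Proof of Proposition 1(i).** Suppose for now that all $c_i$ are positive. Define the *runner-up rule* by $x_i(\{i\})=\alpha$ and, for $|S|\ge2$,

$$x_i(S)=\alpha\,\mathbb E\big[Z_i\,\mathbf 1\{Z_i\text{ is second-highest in }S\}\big]>0. \tag{2}$$

Its total is $y^*(S)\le1$. For every nonempty $S$,

$$R(S)=1+\int_1^\infty\Pr(Z_j>z\text{ for at least two }j\in S)\,dz.$$

Fix $i\in S$ with $|S|\ge2$, and let $b(z)$ be the probability that $Z_j>z$ for exactly one $j\in S\setminus i$. Then

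$$R(S)-R(S\setminus i)=\int_1^\infty z^{-w_i}b(z)\,dz,\qquad x_i(S)=\alpha\int_1^\infty z\cdot w_iz^{-w_i-1}b(z)\,dz.$$

Therefore

$$y^*(S)-y^*(S\setminus i)=c_i\,x_i(S), \tag{3}$$

that is, $d_i(S)=(1-c_i)x_i(S)$. For singletons, $d_i(S)=0$.

This calculation holds for any exponents in $(0,1)$. In the general case, apply it to exponents $c_i'\in(c_i,1)$. Since $1-c_i'<1/\kappa_i$, the resulting rule satisfies the conditions of Lemma 1. As $c'\downarrow c$, its totals converge to $y^*$ by dominated convergence. $\blacksquare$

Equation (3) explains the design. A fraction $c_i$ of an applicant's chance must come out of the probability that the startup stays independent. Otherwise, an application would be too effective at hurting rivals. To have this probability available when many firms apply, the regulator must hold it back when few do.

### 3.2 No policy does better

If $m\le1$, then $\alpha=1$ and there is nothing to prove. So let $m\ge2$, and note that $R(D)=R(N)>1$. For nonempty $S\subseteq D$, write $w(S)=\sum_{i\in S}w_i$ and define

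$$\phi_S(z)=\prod_{i\in S}z^{-w_i}\prod_{i\in D\setminus S}(1-z^{-w_i}),\qquad \nu(S)=\int_1^\infty\phi_S(z)\,dz,\qquad f(S)=(w(S)-1)\,\nu(S).$$

The numbers $\nu(S)$ and $f(S)$ are positive and finite because $w(S)>1$. Differentiation gives

$$z\phi_S'(z)=-w(S)\phi_S(z)+\sum_{i\in D\setminus S}w_i\phi_{S\cup i}(z).$$

Integrating by parts over $(1,\infty)$, the left-hand side yields $-\mathbf 1\{S=D\}-\nu(S)$. Hence

$$f(D)=1,\qquad f(S)=\sum_{i\in D\setminus S}w_i\,\nu(S\cup i)\quad\text{for }S\ne D. \tag{4}$$

Now take any numbers $x_i(S)$, $i\in S\subseteq D$, with totals $y(S)$, and put

$$g_i(S)=y(S\cup i)-y(S)-c_ix_i(S\cup i),\qquad A_k=\sum_{|S|=k}f(S)y(S).$$

By (4) and $w_ic_i=1$, we have, for $1\le k<m$,

$$A_{k+1}-A_k=\sum_{|S|=k}\ \sum_{i\in D\setminus S}w_i\,\nu(S\cup i)\,g_i(S). \tag{5}$$

Let $F_k=\sum_{|S|=k}f(S)$, and let $\pi_k(S)=f(S)/F_k$ be the associated distribution on $k$-element subsets of $D$. For the runner-up rule on $D$, (3) makes every $g_i(S)$ in (5) vanish, so that $A_k=A_m=1$. Thus

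$$\sum_{|S|=k}\pi_k(S)\,y^*(S)=\frac1{F_k},\qquad\text{and in particular}\qquad \frac1{F_1}=\alpha. \tag{6}$$

**Lemma 2.** *Let $m\ge2$, and let $(p_0,\dots,p_m)$ be a probability vector. There is a belief system with one state for each set $S\subseteq D$ of high matches such that, in every equilibrium of every policy, the success probabilities $y(S)$ satisfy*

$$\sum_{k=1}^mp_k\sum_{|S|=k}\pi_k(S)\,y(S)\le\sum_{k=1}^m\frac{p_k}{F_k}.$$

**Proof.** Firms outside $D$ have one signal and a low match. Each $i\in D$ has two signals: a high match with zero exposure, and a low match with exposure $(\bar h_i,0)$. Both signals carry the same belief $q_i$ about the set of high-match rivals.

Fix a policy and an equilibrium. Let $x_i(S)$ be the probability that $i$ acquires in state $S$, so that $y(S)=\sum_{i\in S}x_i(S)$. Suppose $i$ uses the strategy of its signal with match $\theta$. Under $q_i$, let $X_\theta$ be the probability that it acquires, $Y_\theta$ the probability that a high-match rival does, and $t_\theta$ its expected payment. Neither signal gains by imitating the other:

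$$v_i^HX_H-t_H\ge v_i^HX_L-t_L,\qquad v_i^LX_L-\bar h_iY_L-t_L\ge v_i^LX_H-\bar h_iY_H-t_H.$$

Adding these inequalities and using $X_L\ge0$ gives $X_H/\kappa_i+Y_H-Y_L\ge0$. Here $X_H$, $Y_H$, and $Y_L$ are the $q_i$-averages of $x_i(S\cup i)$, $y(S\cup i)-x_i(S\cup i)$, and $y(S)$, respectively. Hence

$$\sum_Sq_i(S)\,g_i(S)\ge0. \tag{7}$$

Let $P_k=\sum_{l=1}^kp_l/F_l$. If $P_{m-1}=0$, the claim follows from $y(D)\le1$. Otherwise, choose $q_i(S)$ proportional to $P_{|S|}\,\nu(S\cup i)$ on the nonempty sets $S\subseteq D\setminus i$. Then (5) and (7) imply $\sum_{k=1}^{m-1}P_k(A_{k+1}-A_k)\ge0$. Summation by parts gives

$$\sum_{k=1}^m\frac{p_k}{F_k}A_k=P_mA_m-\sum_{k=1}^{m-1}P_k(A_{k+1}-A_k)\le P_m,$$

since $A_m=y(D)\le1$. This is the claim. $\blacksquare$

**Proof of Proposition 1(ii).** Take $p_1=1$ in Lemma 2. By (6), a weighted average of the numbers $y(\{j\})$ is at most $\alpha$. $\blacksquare$

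The bound imposes no participation or budget constraint, and it covers policies that tolerate hoarding. Eliminating hoarding entirely therefore does not lower the best guarantee.

With one exposed firm, the policy in the limit puts that firm last in line: it obtains the team only when nobody else applies. With two exposed firms, $\alpha=1-c_1c_2/(c_1+c_2)$. They cannot both be last, and the regulator must sometimes block a sole applicant that she knows to be a high match.

### 3.3 Consumer surplus

As in BLL, let consumer surplus be $CS_F+CS_E$ without an acquihire and $CS_\theta$ after an acquihire with match $\theta$. We consider the case in which they find the choice between permission and prohibition to depend on $\lambda$:

$$CS_H>CS_F+CS_E>CS_L. \tag{8}$$

Fix a distribution of matches. The *worst-case consumer surplus* of a policy is the infimum of expected consumer surplus over belief systems, over distributions on their states that induce this distribution of matches, and over equilibria.

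**Proposition 2 (One schedule for every $\lambda$).** *Suppose that Assumption 1 and (8) hold and that $\kappa_i=\kappa>1$ for all $i$. Let $c=1-1/\kappa$. Then $y^*(S)=y_{|S|}$, where*

$$y_k=\prod_{l=k+1}^n\Big(1-\frac cl\Big),\qquad \alpha=y_1=\frac{\Gamma(n+1/\kappa)}{\Gamma(1+1/\kappa)\,n!}\sim\frac{n^{-c}}{\Gamma(1+1/\kappa)}\quad\text{as }n\to\infty.$$

*Let matches have any exchangeable distribution, such as independent draws with probability $\lambda$, and let $p_k$ be the probability of exactly $k$ high matches. The supremum of worst-case consumer surplus over all policies is*

$$CS_F+CS_E+(CS_H-CS_F-CS_E)\sum_{k=1}^np_ky_k.$$

*The policies of Proposition 1(i) approach this value for all such distributions simultaneously.*

**Proof.** By symmetry, the runner-up rule has $x_i(S)=y_k/k$ when $|S|=k$. So (3) gives $y_{k-1}=(1-c/k)y_k$, with $y_n=1$. This yields the product, and Stirling's formula yields the asymptotic expression. Proposition 1(i) gives the lower bound on consumer surplus. For the upper bound, each $\pi_k$ is uniform and $1/F_k=y_k$ by (6). Lemma 2 thus bounds the success probability by $\sum_{k\ge1}p_ky_k$, and by (8) any hoarding lowers consumer surplus further. $\blacksquare$

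The symmetric rule is monotone, because $y_k/k$ decreases in $k$. It therefore needs no penalties, and firms have dominant strategies. For example, with three firms and $\kappa=2$, the regulator clears a deal with probability $5/8$, $5/6$, or $1$ when one, two, or three firms apply. She picks the buyer at random.

This policy beats a ban for every $\lambda>0$. A regulator who is unsure of the firms' beliefs and exposures would not raise her worst-case consumer surplus by learning $\lambda$.

## 4 Robustness and Limits to Regulation

We now vary the model. The first three variations assume a common ratio $\kappa>1$. Appendix B contains the formal statements and proofs.

**Case-by-Case Review.** Our policy holds a deal until all firms have had a chance to apply. Suppose instead that firms arrive in sequence, as in BLL, and that each filing must be decided before the next arrives. The best guarantee falls to $1/(1+(n-1)c)$. With five firms and $\kappa=2$, this is $1/3$, compared with $\alpha\approx0.49$. For large $n$, joint review is better by a factor of order $n^{1/\kappa}$.

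**Several Teams.** Suppose there are $r<n$ identical teams, each firm can integrate one, and losses add up across rivals' acquihires. The best guaranteed share of the feasible high-match deals is $y_r$. For large $r$ this is approximately $(r/n)^c$, so the cost of preemption depends on the scarcity of talent.

**More Match Levels.** Suppose that gains can take any value and that losses of at most $\bar h$ can depend on the whole state. Fix a target gain $\bar v\in(0,\bar h)$, and let $\kappa=\bar h/\bar v$. The regulator can exclude all deals with nonpositive gain and still obtain a deal with probability arbitrarily close to $y_1$ whenever some firm reaches the target. She cannot guarantee more. This statement concerns a threshold. We do not determine the best guaranteed share of the highest gain.

**Better-Known Exposure.** If the regulator knows that $h_i^H\in[\underline h_i,\bar h_i]$, the best guarantee is given by (1) with $\kappa_i=(\bar h_i-\underline h_i)/\Delta_i$. The loss thus stems from uncertainty about exposure. With known exposure, as in BLL's baseline, the first best can be approached without knowing $\lambda$.

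## 5 Common Priors

The beliefs in Lemma 2 need not come from a common prior. We now show that the same bounds arise under common priors if the regulator is limited to ordinary sales.

Call an equilibrium *price-only* if, with prior probability one, firms that do not acquire make and receive no payments, and an acquirer $i$ pays $t_i\in[0,\,v_i^{\theta_i}+h_i^H]$. The lower limit says that the entrepreneur is compensated without a subsidy. The upper limit says that the acquirer is no worse off than if a high-match rival had obtained the team. Off-path penalties are unrestricted. The equilibria in Proposition 1(i) are price-only.

**Proposition 3 (Common priors).** *Suppose Assumption 1 holds, and let $\varepsilon>0$.*

*(i) There are a common-prior belief system, in which some firm is a high match with probability one, and a constant $C$ such that every price-only equilibrium of every policy satisfies*

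$$\Pr(\text{success})\le\alpha+\varepsilon+C\Pr(\text{hoarding}).$$

*(ii) Suppose $\kappa_i=\kappa>1$ for all $i$, and fix an exchangeable distribution of matches. There are a common-prior belief system, whose distribution of matches is within $\varepsilon$ of it in total variation, and a constant $C$ such that every price-only equilibrium of every policy satisfies*

$$\Pr(\text{success})\le\sum_{k=1}^np_ky_k+\varepsilon+C\Pr(\text{hoarding}).$$

The proof is in Appendix A. Among price-only equilibria without hoarding, a regulator who knows the information structure and selects the equilibrium thus has the same worst case as the uninformed regulator.

In the construction, each low match observes a counter, and the counters are strongly correlated. A firm with counter one could pose as a high match, a firm with counter two could pose as having counter one, and so on. Deterring the first deviation limits clearance in rare states with several high matches. The chain of deviations carries this limit to the likely states.

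The restrictions matter for the argument. The constant $C$ may grow as $\varepsilon$ shrinks. Side bets can also exploit correlated signals (Crémer and McLean, 1988), and we make no claim about common priors when such bets are available.

## 6 Conclusion

We have determined how much of the benefit from acquihires a regulator can secure without knowing firms' matches, exposures, or beliefs. With two match types and at most one exposed firm, she can secure essentially all of it. With several exposed firms she cannot, and (1) measures the shortfall exactly. When the exposure ratios are equal, the optimal policy posts a price, invites all rivals to apply, and clears more often when more of them do.

The policy requires commitment, since it sometimes blocks deals known to be good. It also requires knowledge of the match gains. Our bounds are worst-case statements, and a regulator who is confident about a particular information structure may do better. The best guarantee when the scale of the gains is unknown remains open.

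## Appendix A: Proof of Proposition 3

If $m\le1$, part (i) is trivial. Let $m\ge2$ and fix $k\in\{1,\dots,m-1\}$. We construct a common prior under which the set of high matches is always nonempty and has a distribution within $\varepsilon$ of $\pi_k$. We then show that every price-only equilibrium satisfies

$$\Pr(\text{success})\le1/F_k+\varepsilon+C\Pr(\text{hoarding}). \tag{A.1}$$

Firms outside $D$ have one signal and a low match throughout.

**Step 1: A random order.** Draw $S_k$ from $\pi_k$. Given $S_{l-1}=S$, draw $i_l=i\in D\setminus S$ with probability $w_i\nu(S\cup i)/f(S)$, and set $S_l=S\cup i$. By (4), this defines a Markov chain ending at $S_m=D$. Let $M_k=1$ and $M_l=M_{l-1}(1-1/w(S_l))$. For $|S|=l>k$ and $i\in S$,

$$\mathbb E\big[M_{l-1}\mathbf 1\{S_l=S,\ i_l=i\}\big]=\frac{w_i\nu(S)}{F_k},\qquad \mathbb E\big[M_l\mathbf 1\{S_l=S\}\big]=\frac{f(S)}{F_k}. \tag{A.2}$$

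To see this, note that the second identity holds at $l=k$. The second at $l-1$ gives the first at $l$. Summing the first over $i\in S$ and multiplying by $1-1/w(S)$ gives the second at $l$. In particular, $\mathbb EM_m=1/F_k$.

**Step 2: The prior.** We use an auxiliary process in continuous time. Fix $T,\delta>0$ and $\Lambda>2$. For each $l\in\{k+1,\dots,m\}$, a counter starts at $\lceil\Lambda(T+l\delta)\rceil$. It falls by one at each tick of a Poisson clock of rate $\Lambda$, and it stops on reaching zero, at time $\tau_l$. The clocks are independent of each other and of Step 1. Let $\tau_-$ and $\tau_+$ be the smallest and largest $\tau_l$.

Define the state $s(\tau)$ as follows. Firms in $S_k$ have the signal $H$, which stands for a high match with zero exposure. While counter $l$ is positive, firm $i_l$ has a low match, exposure $(\bar h_{i_l},0)$, and a signal consisting of $l$ and the counter's value. At time $\tau_l$, its signal *switches* to $H$.

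Let $M(\tau)$ start at one and be multiplied by $1-1/w(S)$ at each switch, where $S$ is the new set of high matches. Give weight $\mu=1$ to the state $\bar s$ in which all of $D$ has the signal $H$. Give every other state the weight

$$\mu(s)=\mathbb E\int_0^{\tau_+}e^\tau M(\tau)\,\mathbf 1\{s(\tau)=s\}\,d\tau.$$

There are finitely many states, and the weights are finite because $\Lambda>1$. The prior is $\mu$, normalized. We keep only signals that have positive probability.

For a state $s$ with $\mu(s)>0$ and a low match $i\in D$, let $s^i$ be the state after one tick of $i$'s counter. Then $\mu(s^i)>0$. Moreover, $s^i$ differs from $s$ only in $i$'s signal, and its new signal is determined by its old one. Let $\chi\in\{0,1\}$ indicate whether this tick is a switch.

**Step 3: Incentives.** Fix a price-only equilibrium. Let $x_i(s)$ be the probability that $i$ acquires in state $s$, and let $y(s)$ be the success probability. The payoff of a low match $i\in D$ in state $s$ is at most $-\bar h_iy(s)$, since its own acquihire yields $v_i^L-t_i<0$.

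Suppose it imitates its next signal, which produces the outcome of state $s^i$. If $\chi=0$, it pays at most $v_i^L+\bar h_i$ when it acquires, so its payoff is at least $-\bar h_i[y(s^i)+x_i(s^i)]$. If $\chi=1$, it pays at most $v_i^H$, so its payoff is at least

$$-\Delta_ix_i(s^i)-\bar h_i\big[y(s^i)-x_i(s^i)\big]=-\bar h_i\big[y(s^i)-c_ix_i(s^i)\big].$$

No signal gains from this deviation. Dividing by $\bar h_i$ and summing over all low-match signals of all firms in $D$, we obtain

$$\Lambda\sum_{s,i}\mu(s)\big[y(s^i)-y(s)-\chi c_ix_i(s^i)\big]\ge-\Lambda\sum_{s,i}\mu(s)(1-\chi)x_i(s^i)\ge-C_0\Pr(\text{hoarding}). \tag{A.3}$$

The constant $C_0$ depends only on the construction. Indeed, when $\chi=0$, firm $i$ is a low match in $s^i$, and that state has positive probability.

**Step 4: Accounting.** Each active clock ticks at rate $\Lambda$. The left-hand side of (A.3) therefore equals $\mathbb EJ$, where

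$$J=\sum_{\text{ticks }\tau}e^\tau M(\tau-)\big[y(s(\tau))-y(s(\tau-))-\chi c_ix_i(s(\tau))\big]$$

and $i$ is the firm whose counter ticks. Split the change in $e^\tau M(\tau)y(s(\tau))$ along a path into its continuous part and its jumps. This gives

$$e^{\tau_+}M(\tau_+)y(\bar s)-y(s(0))=\int_0^{\tau_+}e^\tau M(\tau)y(s(\tau))\,d\tau+J-Q,$$

where

$$Q=\sum_{\text{switches }\tau}e^\tau M(\tau-)\Big[\frac{y(s(\tau))}{w(S)}-c_ix_i(s(\tau))\Big]$$

and $S$ is the set of high matches in $s(\tau)$. Taking expectations and using (A.3),

$$\sum_{s\ne\bar s}\mu(s)y(s)\le\mathbb E\big[e^{\tau_+}M(\tau_+)\big]+\mathbb EQ+C_0\Pr(\text{hoarding}). \tag{A.4}$$

Let $G$ be the event $\tau_{k+1}<\dots<\tau_m$, which depends only on the clocks. Condition on a realization of the clocks in $G$. Then $M(\tau_+)=M_m$, which has mean $1/F_k$. At the switch $\tau_l$, we have $M(\tau_l-)=M_{l-1}$, and the state $s=s(\tau_l)$ is determined by $S_l$ and $(i_{l+1},\dots,i_m)$.

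Given $S_l=S$, the sequence $(i_{l+1},\dots,i_m)$ is independent of $(M_{l-1},i_l)$. By (A.2), the contribution of each such set and sequence to the expectation of $Q$ is proportional to

$$\sum_{i\in S}w_i\Big[\frac{y(s)}{w(S)}-c_ix_i(s)\Big]=y(s)-\sum_{i\in S}x_i(s)=0.$$

Hence $\mathbb E[Q\mathbf 1_G]=0$. Outside $G$, we use $|Q|\le me^{\tau_+}$ and $M\le1$.

**Step 5: Limits.** As $\Lambda\to\infty$, each $\tau_l$ converges in probability to $T+l\delta$, so $\Pr(G)\to1$. The moments

$$\mathbb Ee^{2\tau_l}=\Big(\frac{\Lambda}{\Lambda-2}\Big)^{\lceil\Lambda(T+l\delta)\rceil}$$

stay bounded, which gives uniform integrability. The first two terms on the right of (A.4) thus converge in sum to $e^{T+m\delta}/F_k$.

The weight accumulated before the first switch is $\mathbb Ee^{\tau_-}-1$, whose limit is at least $e^T-1$. On this part of the prior, the set of high matches has distribution $\pi_k$. The total weight is at most $\mathbb Ee^{\tau_+}$, which converges to $e^{T+m\delta}$. In the limit, the distance from $\pi_k$ is therefore at most $1-(e^T-1)e^{-T-m\delta}$. Including the state $\bar s$, the bound on the success probability, apart from the hoarding term, is in the limit at most

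$$\frac{e^{T+m\delta}/F_k+1}{e^T-1}.$$

Choosing $T$ large, $\delta$ small, and then $\Lambda$ large proves (A.1) and the claim about the distribution.

Part (i) is the case $k=1$, by (6). For part (ii), draw $k$ with probability $p_k$ and announce it to all firms. Use the construction above for $1\le k<n$, and a single state for $k=0$ and for $k=n$. An equilibrium restricts to an equilibrium of each component. Since $\pi_k$ is uniform and $1/F_k=y_k$, averaging (A.1) completes the proof. $\blacksquare$

## Appendix B: Further Extensions

In Propositions B1–B3, all firms have the same ratio $\kappa>1$, and $c$ and $y_k$ are as in Proposition 2. A best guarantee is a supremum over policies. Each rule below is implemented with $c$ replaced by a slightly larger number, which makes the displacement inequality in Lemma 1 strict.

**Proposition B1 (Case-by-case review).** *Consider policies in which the probability that firm $i$ acquires depends only on the messages of firms $1,\dots,i$. Their best guarantee is $\beta=1/(1+(n-1)c)$.*

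**Proof.** Select the first applicant with probability $\beta$ and each later applicant with unconditional probability $c\beta$. The total is at most one, so one uniform draw at the outset implements this rule sequentially. The rule is monotone. The displacement is $(1-c)\beta$ for a first applicant that has successors, and zero otherwise. Lemma 1 applies.

For the upper bound, use the signals of Lemma 2. Let each firm $i<n$ be certain that its high-match rivals are $\{i+1,\dots,n\}$. The restriction on policies gives $x_i(\{i,\dots,n\})=y(\{i\})$. So (7) becomes

$$y(\{i,\dots,n\})\ge y(\{i+1,\dots,n\})+c\,y(\{i\}).$$

Summing over $i<n$ gives $1\ge y(\{n\})+c\sum_{i<n}y(\{i\})$. Hence $y(\{i\})\le\beta$ for some $i$. $\blacksquare$

**Proposition B2 (Several teams).** *Suppose there are $r<n$ identical teams, each firm can acquire at most one, and losses are additive across rivals' acquihires. Say that a policy guarantees $\gamma$ if the expected number of successes with $k$ high matches is always at least $\gamma\min\{k,r\}$. The best guarantee is $y_r$.*

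**Proof.** With $k$ applicants, serve each with probability $y_r$ if $k\le r$, and with probability $ry_k/k$ if $k\ge r$. These probabilities are at most one and sum to at most $r$. They can be implemented by rounding their sum randomly to an adjacent integer and choosing that many applicants uniformly. The rule is monotone. The displacement is zero for $k\le r$, and $1-c$ times the applicant's own probability for $k>r$. Since losses are additive, the dominance argument in Lemma 1 applies.

For the upper bound, repeat the proof of Lemma 2 with $y(S)$ and $Y_\theta$ denoting expected numbers of acquihires. The only change is that $y(D)\le r$. Taking $p_r=1$ shows that $y(S)\le ry_r$ for some $S$ of size $r$. $\blacksquare$

**Proposition B3 (More match levels).** *Suppose each firm privately knows a gain $v_i\in\mathbb R$, and its loss from a rival's acquihire is an arbitrary function of the state and the acquirer with values in $[0,\bar h]$. Let $0<\bar v<\bar h$ and $\kappa=\bar h/\bar v$. For every $\varepsilon>0$, there is a policy with the following properties in all equilibria of all belief systems: no firm with $v_i\le0$ acquires, and a deal occurs with probability at least $y_1-\varepsilon$ whenever some $v_i\ge\bar v$. No policy has these properties with a probability above $y_1$.*

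**Proof.** Use the symmetric rule with the posted payment $\bar v-\eta$ for small $\eta>0$. As in the monotone case of Lemma 1, applying is strictly dominant if $v_i\ge\bar v$, and abstaining is strictly dominant if $v_i\le0$. Whatever the remaining types do, $y_k\ge y_1$ for all $k\ge1$. For the upper bound, restrict gains to $\{0,\bar v\}$ and apply Lemma 2, whose proof does not use the sign of $v_i^L$. $\blacksquare$

**Proposition B4 (Better-known exposure).** *Suppose Assumption 1 holds and the regulator also knows that $h_i^H\ge\underline h_i$, where $0\le\underline h_i\le\bar h_i$. The best guarantee is given by (1) with $\kappa_i=(\bar h_i-\underline h_i)/\Delta_i$, where $c_i=0$ whenever $\kappa_i\le1$.*

**Proof.** Use the three-message policy of Lemma 1, and pay firm $i$ the amount $\underline h_i$ whenever a rival completes an acquihire. The first step of that proof is unchanged, so only high matches complete. Firm $i$'s net loss from such a deal lies in $[0,\bar h_i-\underline h_i]$, and the remaining steps apply with this bound. For the upper bound, give the high-match signal in Lemma 2 the exposure $(\underline h_i,0)$. Adding the two incentive constraints yields (7) with the new $\kappa_i$. $\blacksquare$
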